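# A Simple Approximation Algorithm for the Maximization Variant of Sorting Buffers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Sorting Buffers problem, a sequence of colored packages is reordered with a buffer of bounded capacity so that equal colors become adjacent. We study the offline maximization variant. Packages have sizes, and a given nonnegative profit is earned whenever a package is immediately followed in the output by the next input package of its color. Bar-Yehuda and Laserson proved that this problem has a polynomial-time 9-approximation. We give a short, self-contained proof of their theorem that uses no structural assumptions on optimal solutions. The algorithm makes one backward and one forward scan and achieves ratio 8. Running the scans separately on small and large packages gives ratio 7.

## 1 Introduction

A service station has to process a sequence of colored packages, and it pays a setup cost whenever the color changes. In front of the station is a random-access buffer of limited capacity, in which packages can wait while later ones overtake them. The standard example is the paint shop of a car plant. Others are a file server that groups requests to the same file and a renderer that groups polygons with the same attributes.

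One may either minimize the cost of the setups that are performed or maximize the value of those that are avoided. This paper concerns the second objective, with the whole sequence known in advance.

### 1.1 Our Contribution

We reprove the main theorem of Bar-Yehuda and Laserson [1, Theorem 2] for the same problem, with arbitrary sizes and nonnegative profits on pairs of successive packages of one color (Problem 1 below). The ratio improves from 9 to 8, and a few more lines give 7.

The algorithm of [1] recursively builds a buffer schedule. Its analysis has to explain why a schedule that cannot be extended has already earned enough. This requires a normal form for schedules, a study of "clearance zones", and a class of "good" solutions. The input is also divided into three instances, which are handled by two different profit decompositions.

We select pairs by a single numerical test and build a schedule only at the end. Each pair places a *load* on the packages in its interval, and the proof has three steps.

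1. The pairs saved by any solution place load at most 4 on every package.
2. A set of pairs, each accepted under load less than 1, can be saved using two solutions.
3. Two scans find such a set with at least a quarter of the optimal profit.

No optimal solution is ever modified or normalized.

### 1.2 Previous Work

Räcke, Sohler and Westermann [2] introduced the problem in its online minimization form. The offline problem is NP-hard [3], and its minimization variant with uniform sizes and costs has a constant-factor approximation [4]. For maximization, Kohrt and Pruhs [5] obtained ratio 20 by the local-ratio technique. Bar-Yehuda and Laserson [1] obtained ratio 9 and allowed sizes and profits. We know of no later improvement or simplification of their result.

Several of our ingredients are borrowed. The two scans are the standard iterative form of the local-ratio method for intervals, due to Bar-Noy et al. [6]; see also Berman and DasGupta [7]. Separating sizes at $1/2$ and weighting an interval by its size relative to the remaining capacity both appear in [6] and are used in [1]. Our Lemma 1 condenses the observation behind Lemmas 4 and 5 of [1].

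What is new is that the scans work on a relaxation instead of on schedules. Sizes in the relaxation are truncated at $1/2$, so one run handles all sizes. A shared endpoint is always charged one unit, as [1] does for large packages only. This removes their division into odd and even pairs.

## 2 Preliminaries

This section defines the problem and carries out the first two steps of the proof. Section 3 describes the scans, and Section 4 derives the approximation ratios.

### 2.1 The Model

The packages are numbered $1,\dots,n$ in input order. Package $j$ has a color and a size $s_j>0$. A *solution* is a sequence of operations of three kinds:

- *pass* the next input package to the output;
- *store* the next input package in the buffer;
- *release* any package from the buffer to the output.

A package is *read* when it is passed or stored. The buffer starts empty, its contents never exceed total size 1, and every package is eventually output.

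Let $j^+$ be the first package after $j$ that has the color of $j$. If it exists, we call $(j,j^+)$ a *pair* and refer to it as pair $j$. The pair *spans* package $k$ if $j<k<j^+$. A solution *saves* the pair if $j^+$ immediately follows $j$ in the output.

**Problem 1 (Maximum Color-Savings with Profits).** Given colored packages with positive rational sizes, and a rational profit $p_j\ge 0$ for every pair $j$, find a solution that maximizes the total profit of the saved pairs.

This is Problem 3 of [1], except that we also allow adjacent input packages to have the same color. For a set $A$ of pairs we write $p(A)=\sum_{j\in A}p_j$.

*Remark.* The formal model of [1] does not let a release directly follow a store. This makes no difference. If a store of $k$ is directly followed by a release of $j$, swap the two operations when $j\ne k$, and replace them by a pass when $j=k$. This preserves the output and feasibility. Each change reduces the number of couples consisting of a store and a later release, so at most $n^2$ changes are needed.

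### 2.2 Observations About Every Solution

A *block* is a maximal run of one color in the output. For a solution $S$, let $M(S)$ be the set of packages $j$ whose block contains a package numbered higher than $j$. That package is numbered at least $j^+$. We regard $M(S)$ as a set of pairs. It includes every pair that $S$ saves.

**Lemma 1.** Let $S$ be a solution and $k$ a package. Let $X$ consist of $k$ and all $j\in M(S)$ that span $k$. Immediately after $k$ is read, at most one package of $X$ is outside the buffer.

*Proof.* Each member of $X$ is the last package of its color among $1,\dots,k$, so the members have distinct colors. It therefore suffices to show that a member that has already been output has the color of the most recently output package. If this member is $k$, it has just been passed. If it is some $j<k$, its block still awaits a package numbered at least $j^+>k$, so that block is the current one. ∎

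Call pair $j$ *usable* if $s_j\le 1$ or if the packages it spans have total size at most 1. Let $P$ be the set of usable pairs.

**Lemma 2.** Every solution $S$ satisfies $M(S)\subseteq P$.

*Proof.* If $j\in M(S)$ and $s_j>1$, then $j$ is passed, and its block cannot end before $j^+$ is read. The packages spanned by $j$ have other colors, so they are all in the buffer just before $j^+$ is read. ∎

### 2.3 Loads and Sparse Sets

Put $w_j=\min\{s_j,\tfrac12\}$. The *load* of pair $j$ on package $k$ is

$$
a(j,k)=\begin{cases}
1 & \text{if } k=j \text{ or } k=j^+,\\[2pt]
\dfrac{w_j}{1-w_k} & \text{if } j<k<j^+,\\[6pt]
0 & \text{otherwise.}
\end{cases}
$$

For a set $A$ of pairs, let $a(A,k)=\sum_{j\in A}a(j,k)$.

**Corollary 1.** For every solution $S$ and package $k$, we have $a(M(S),k)\le 4$.

*Proof.* At most two pairs have $k$ as an endpoint, and each contributes 1. Lemma 1 gives $\sum_{j\in X}w_j\le 1+\frac12$. Hence the pairs spanning $k$ contribute at most $(\frac32-w_k)/(1-w_k)$, which is at most 2 because $w_k\le\frac12$. ∎

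Call $A\subseteq P$ *sparse* if $a(A\setminus\{k\},k)<1$ for every $k\in A$. Call a package or pair $j$ *light* if $s_j\le\frac12$, and *heavy* otherwise.

**Lemma 3.** Given a sparse set $A$, we can construct in polynomial time one solution that saves all its light pairs and another that saves all its heavy pairs.

*Proof.* Sparsity says that no two pairs of $A$ share a package, and that

$$
w_k+\sum_{j\in A:\ j<k<j^+}w_j<1\qquad\text{for all }k\in A. \tag{1}
$$

For the first solution, store each light $j\in A$, release it just before $j^+$ is read, and pass all other packages. Since $j^+\notin A$, package $j^+$ is passed and the pair is saved. Just after a package $k$ is stored, the buffer holds $k$ and the light $j\in A$ that span $k$. Light packages have $s_j=w_j$, so they fit by (1).

Heavy pairs have $w_j=\frac12$, so by (1) no heavy pair of $A$ spans the first package of another. Their intervals $[j,j^+]$ are therefore disjoint. The second solution passes everything outside these intervals, and enters and leaves each interval with an empty buffer:

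- If $s_j\le1$, it stores $j$, passes the spanned packages, releases $j$, and passes $j^+$.
- If $s_j>1$, it passes $j$, stores the spanned packages, passes $j^+$, and empties the buffer. The stored packages fit because $j$ is usable. ∎

## 3 Local Ratio Schema

The following procedure selects a sparse subset of a given set $Q\subseteq P$.

**Select($Q$):**

1. For $j=n,\dots,1$, set $y_j=0$ if $j\notin Q$, and otherwise set
$$y_j=\max\Big\{0,\ p_j-\sum_{k>j}a(j,k)\,y_k\Big\}.$$
2. Start with $A=\emptyset$. For $k=1,\dots,n$, add $k$ to $A$ if $y_k>0$ and $a(A,k)<1$. Return $A$.

**Lemma 4.** Select($Q$) returns a sparse set $A\subseteq Q$ in polynomial time. If $r>0$ and $M\subseteq Q$ satisfies $a(M,k)\le r$ for all $k\in Q$, then $p(M)\le r\cdot p(A)$.

*Proof.* A pair $k$ is accepted only when the load on package $k$ is less than 1, and pairs accepted later place no load on $k$. So $A$ is sparse. Moreover, the final set satisfies $a(A,k)\ge1$ whenever $y_k>0$: either $k$ was accepted and $a(k,k)=1$, or its load was already at least 1.

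By Step 1, every $j\in Q$ satisfies $p_j\le\sum_k a(j,k)\,y_k$. Equality holds if $y_j>0$, and in particular if $j\in A$. Since $y$ is nonnegative and vanishes outside $Q$,

$$
p(M)\ \le\ \sum_k a(M,k)\,y_k\ \le\ r\sum_k y_k\ \le\ r\sum_k a(A,k)\,y_k\ =\ r\cdot p(A).
$$

The procedure uses $O(n^2)$ arithmetic operations. Let $D$ be the product of the denominators of all profits and all loads $a(j,k)$. By downward induction, $D^{\,n-j+1}y_j$ is an integer. Also $0\le y_j\le p_j$ for $j\in Q$. Thus all numbers have polynomial length. ∎

## 4 Applying the Schema

### 4.1 One Run

The algorithm is as follows.

1. Compute $A=\text{Select}(P)$.
2. Return the more profitable of the two solutions that Lemma 3 builds from $A$.

**Theorem 1.** This algorithm is a polynomial-time 8-approximation, and hence a 9-approximation, for Problem 1.

*Proof.* Let $S$ be any solution. Its profit is at most $p(M(S))$. By Lemma 2 and Corollary 1, we may apply Lemma 4 with $M=M(S)$ and $r=4$, which gives $p(M(S))\le4p(A)$. The two solutions together save every pair of $A$, so one of them earns at least $p(A)/2\ge p(M(S))/8$. ∎

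This completes the proof of the theorem of [1].

### 4.2 Two Runs

The ratio improves if light and heavy pairs are separated before the selection. Let $L$ and $H$ be the sets of light and heavy usable pairs. Compute $A_L=\text{Select}(L)$ and $A_H=\text{Select}(H)$. By Lemma 3, each of these sets is saved in full by a single solution. Return the better of the two.

**Theorem 2.** This algorithm is a polynomial-time 7-approximation for Problem 1.

*Proof.* Let $M=M(S)$ for any solution $S$. As before, $p(M\cap L)\le4p(A_L)$.

Now let $k\in H$. The buffer holds at most one heavy package, so the set $X$ of Lemma 1 contains at most two, and $k$ is one of them. Hence at most one pair of $M\cap H$ spans $k$, and such a pair has load 1 on $k$. Adding the at most two pairs with endpoint $k$ gives $a(M\cap H,k)\le3$. By Lemma 4, $p(M\cap H)\le3p(A_H)$. Therefore

$$
p(M)\le4p(A_L)+3p(A_H)\le7\max\{p(A_L),p(A_H)\}. \qquad ∎
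$$

*Remark.* The unweighted problem is also stated as maximizing the number of packages that are followed in the output by *any* package of the same color. For a solution $S$ this number equals $|M(S)|$, since a block of $m$ packages contributes $m-1$ to both. Our proofs compare the algorithms with $p(M(S))$ for arbitrary $S$. With all profits set to 1, both ratios therefore hold for this objective too.
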